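# A Short Proof of the Regret Bound for the Polytope Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The polytope method of Soma and Yoshida selects a few solutions that serve every nonnegative combination of two submodular objectives. Their main theorem bounds the regret ratio after $i$ rounds by $\sqrt2\cdot 2^{-i}$ when each combination can be maximized exactly. We prove the stronger bound $1/(2^i+1)$ from first principles, using one induction on a product of two numbers. They also state the bound $1-\alpha+\sqrt2\cdot2^{-i}$ for an $\alpha$-approximation oracle. We show that this statement is false for every $\alpha\in(0,1)$, and that the worst-case excess over $1-\alpha$ is $\Theta(1/i)$. The stated bound does hold if the answers of the oracle are mutually consistent, or if the queries are replaced by a fixed grid.

## Introduction

When two objectives compete, the best solution depends on how a user weighs them. If the weights are unknown, one can prepare a short list of solutions and let the user choose. The *regret ratio* (Nanongkai et al. 2010) measures such a list by the largest fraction of the optimal value that any user loses.

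For submodular objectives, Soma and Yoshida (2017) build the list by the *polytope method*, which repeatedly calls a single-objective oracle in the directions normal to the current frontier. Their guarantee for two objectives comes in two versions. After $i$ rounds, the regret ratio is stated to be at most

- $\sqrt2\cdot2^{-i}$ for an exact oracle (their Theorem 7), which gives $O(1/k)$ with $k$ solutions (their Corollary 9);
- $1-\alpha+\sqrt2\cdot2^{-i}$ for an $\alpha$-approximation oracle (their Theorem 10).

Their proof of the first version encloses the unexplored frontier in triangles and imports a lemma on how the areas shrink (Daskalakis, Diakonikolas, and Yannakakis 2010). It then uses obtuseness to pass from areas to Euclidean heights, and a polyhedral characterization (Peng and Wong 2014) to pass from heights to regret. The second version is argued by reduction to the first.

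### Our contributions

We prove the exact version with the better bound $1/(2^i+1)$ (Theorem 1). Take two neighboring queried weights, and let $p$ and $q$ be the losses incurred when their optimal solutions are exchanged. Each round divides $pq$ by at least four, and a user between the two weights loses at most $\sqrt{pq}/2$. These two facts are the whole proof. Since $p$ and $q$ are already regrets, there is no enclosing region, no area or angle, and no conversion from geometry back to regret. No outside result is used.

The approximate version cannot be proved as stated, because it fails even for modular objectives under a cardinality constraint (Theorem 7). We replace it with three statements.

- The stated bound holds, by the same proof, whenever no answer of the oracle is beaten by another answer at its own weight (Corollary 4).
- For an arbitrary oracle, the polytope method achieves $1-\alpha+4/(i+2)$ (Theorem 5). The order $1/i$ is optimal.
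- For an arbitrary oracle, a grid of $2^i+1$ queries achieves $1-\alpha+2^{-i}$ (Theorem 6).

### Related Work

For two objectives, the polytope method is a breadth-first form of the Chord algorithm. We view solutions as lines over an interval of weights, which is the classical viewpoint of parametric optimization (Eisner and Severance 1976). Rote (1992) uses this duality and proves error $O(1/k^2)$ for Sandwich algorithms. Those algorithms refine the worst interval first, whereas the polytope method refines all intervals in each round.

The closest earlier argument is the area lemma of Daskalakis, Diakonikolas, and Yannakakis (2010), quoted as Lemma 8 by Soma and Yoshida. Our Lemma 2 is a dual relative of it, and the idea of a quantity that shrinks by a factor of four comes from there. For weights $l<r$, our product $pq$ is $2(r-l)$ times the area of the corresponding triangle. The simplification lies in tracking this product, which bounds the regret directly.

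Querying a fixed set of weights is also a known idea (Diakonikolas and Yannakakis 2008). Feng and Qian (2021) use it to obtain regret ratio $1-\alpha+O(1/k)$ for two objectives, and Wang, Zheng, and Meng (2023) improve the trade-off by means of hitting sets. Theorem 6 is a version of the former result with an explicit constant. Helfrich, Ruzika, and Thielen (2023) combine adaptive queries with approximate oracles by rounding the weights to a grid. The proof of Theorem 5 is the standard packing argument for the cutting-plane method of Kelley (1960).

## Preliminaries

Let $E$ be a finite set, let $\mathcal C\subseteq2^E$ be a nonempty family of feasible solutions, and let $f_1,f_2:2^E\to\mathbb R_+$. For $\boldsymbol a\in\mathbb R_+^2$, write $f_{\boldsymbol a}=a(1)f_1+a(2)f_2$. For $\alpha\in(0,1]$, an *$\alpha$-approximation oracle* takes $\boldsymbol a$ and returns some $X\in\mathcal C$ with $f_{\boldsymbol a}(X)\ge\alpha\max_{Z\in\mathcal C}f_{\boldsymbol a}(Z)$. It is *exact* if $\alpha=1$. Submodularity matters only for the existence of efficient oracles, and our upper bounds do not assume it.

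### Regret ratio

The regret ratio of a nonempty family $\mathcal S\subseteq\mathcal C$ is

$$\mathrm{rr}(\mathcal S)=\sup_{\boldsymbol a\in\mathbb R^2_+}\left(1-\frac{\max_{X\in\mathcal S}f_{\boldsymbol a}(X)}{\max_{X\in\mathcal C}f_{\boldsymbol a}(X)}\right),$$

where vectors $\boldsymbol a$ with optimal value zero are ignored.

### Parametric Interpretation

It suffices to consider $\boldsymbol a=(1-t,t)$, and we call $t\in[0,1]$ a *weight*. We identify a solution $X$ with the line

$$X(t)=(1-t)f_1(X)+tf_2(X).$$

Let $g(t)=\max_{X\in\mathcal C}X(t)$, and call $X$ *optimal at $t$* if $X(t)=g(t)$. The *envelope* of $\mathcal S$ is $h(t)=\max_{X\in\mathcal S}X(t)$. Thus $\mathrm{rr}(\mathcal S)=\sup_t\,(1-h(t)/g(t))$.

## Algorithms

### Polytope method

In each round, the method of Soma and Yoshida queries the normal of every frontier face, that is, of every Pareto optimal edge of $\mathrm{conv}\{(f_1(X),f_2(X)):X\in\mathcal S\}$. The vector $(1-t,t)$ is such a normal precisely when $0<t<1$ and two distinct lines of $\mathcal S$ attain $h(t)$. This says that $t$ is a breakpoint of $h$, so the method reads as follows.

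> **Algorithm 1** Polytope method for two objectives
>
> 1. Query the weights $0$ and $1$. Let $X_1,X_2$ be the answers, and set $\mathcal S_0=\{X_1,X_2\}$.
> 2. In round $i=1,2,\dots$, query every breakpoint of the envelope of $\mathcal S_{i-1}$, and add the answers to obtain $\mathcal S_i$.
> 3. If a size limit $k$ is given, stop as soon as $k$ solutions have been collected.

We write $h_i$ for the envelope of $\mathcal S_i$.

Rescaling $f_1$ and $f_2$ by positive constants preserves the regret ratio, and it changes each queried objective only by a positive factor. If $f_1(X_1)$ or $f_2(X_2)$ is zero, then that objective vanishes on $\mathcal C$, so $\mathrm{rr}(\mathcal S_0)\le1-\alpha$ and all our upper bounds hold. We may therefore assume that

$$f_1(X_1)=f_2(X_2)=1,\qquad\text{and hence}\qquad h_i(t)\ge\max\{1-t,t\}\ge\tfrac12. \tag{1}$$

#### Analysis for the exact case

**Theorem 1.** *With an exact oracle, $\mathrm{rr}(\mathcal S_i)\le 1/(2^i+1)$ for every $i\ge0$.*

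The proof rests on the following invariant. The oracle may break ties arbitrarily.

**Lemma 2.** *Suppose that the oracle is exact, and let $l<r$ be consecutive among the weights queried by the end of round $i$. Then there are $A,B\in\mathcal S_i$, optimal at $l$ and $r$ respectively, such that the nonnegative numbers*

$$p=A(l)-B(l),\qquad q=B(r)-A(r)$$

*satisfy $pq\le4^{-i}$.*

*Proof.* For $i=0$, take $A=X_1$ and $B=X_2$. Then $p,q\le1$ by (1).

Assume the claim for $i$ and consider $[l,r]$. Among the members of $\mathcal S_i$ optimal at $l$, choose $A$ with the largest slope. Among those optimal at $r$, choose $B$ with the smallest slope. These choices do not increase $p$ or $q$. A member of $\mathcal S_i$ that is optimal at some weight $t\le l$ has no larger slope than $A$ and no larger value at $l$, so it is at most $A$ on $[l,r]$. Likewise, a member optimal at some $t\ge r$ is at most $B$ there. Every member is of one of these two kinds, so $h_i=\max\{A,B\}$ on $[l,r]$.

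If $pq=0$, then $h_i$ has no breakpoint in $(l,r)$, and the interval survives the next round with product zero. Otherwise, the next round queries just one weight in $(l,r)$, namely the crossing point

$$m=\frac{ql+pr}{p+q}$$

of $A$ and $B$. Let $Q$ be the answer. For the interval $[l,m]$ we use the pair $A,Q$, whose losses are $p'=A(l)-Q(l)$ and $q'=Q(m)-A(m)$. The affine function $Q-A$ equals $-p'$ at $l$ and is at most $q$ at $r$, because $B$ is optimal at $r$. Evaluating it at $m$ gives $q'\le q(p-p')/(p+q)$. Since $p'(p-p')\le p^2/4$, we obtain

$$p'q'\le\frac{q}{p+q}\cdot\frac{p^2}{4}\le\frac{pq}{4}.$$

The interval $[m,r]$, with the pair $Q,B$, is symmetric. $\square$

*Proof of Theorem 1.* Fix a weight $t$, and write $t=(1-\theta)l+\theta r$ with $\theta\in[0,1]$ and $l,r,A,B$ as in Lemma 2. Let $Z$ be optimal at $t$. The affine function $Z-A$ is at most $0$ at $l$ and at most $q$ at $r$. Hence $Z(t)-h_i(t)\le\theta q$, and symmetrically $Z(t)-h_i(t)\le(1-\theta)p$. By Lemma 2 and (1),

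$$Z(t)-h_i(t)\le\sqrt{\theta(1-\theta)\,pq}\le\tfrac12\cdot2^{-i}\le2^{-i}h_i(t). \tag{2}$$

As $Z(t)=g(t)$, this is the inequality $1-h_i(t)/g(t)\le1/(2^i+1)$. $\square$

**Corollary 3.** *With an exact oracle and size limit $k\ge2$, Algorithm 1 reaches a regret ratio less than $2/k$.*

*Proof.* An envelope of $n$ lines has at most $n-1$ breakpoints. By induction, at most $2^i+1$ queries are made by the end of round $i$. The size limit therefore allows $i=\lfloor\log_2(k-1)\rfloor$ complete rounds, and $2^i\ge k/2$. $\square$

#### Analysis for the approximate case

Call the first $i$ rounds *consistent* if $X(t)=h_i(t)$ whenever $X$ was returned for the weight $t$, including the two initial queries. An exact oracle has this property. So does any oracle that maximizes exactly over a fixed subfamily of $\mathcal C$.

**Corollary 4.** *If the first $i$ rounds with an $\alpha$-approximation oracle are consistent, then $\mathrm{rr}(\mathcal S_i)\le1-\alpha+\alpha/(2^i+1)$.*

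*Proof.* These rounds form an exact run for the feasible family $\mathcal S_i$, so Lemma 2 applies to that family. For every $Z\in\mathcal C$, the line $\alpha Z$ is at most $h_i$ at all queried weights. The derivation of (2) needs nothing else about the line, and so it gives $\alpha Z(t)\le(1+2^{-i})h_i(t)$. Hence $h_i/g\ge\alpha/(1+2^{-i})$. $\square$

Without consistency, the method still converges, but more slowly.

**Theorem 5.** *With any $\alpha$-approximation oracle, $\mathrm{rr}(\mathcal S_i)\le1-\alpha+4/(i+2)$.*

*Proof.* In place of (1), scale both objectives to have maximum $1$ on $\mathcal C$. Then all slopes lie in $[-1,1]$, and $g\ge1/2$. Fix $t$ with $\delta:=\alpha g(t)-h_i(t)>0$, and let $Z$ be optimal at $t$.

For $0\le j\le i$, the function $D_j=\alpha Z-h_j$ is piecewise linear and $2$-Lipschitz. It is at least $\delta$ at $t$, and it is nonpositive at all weights queried by the end of round $j$, including $0$ and $1$. It therefore attains its maximum at a breakpoint $m_j$ of $h_j$, and $D_j(m_j)\ge\delta$.

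The weights $0,1,m_0,\dots,m_{j-1}$ have all been queried by the end of round $j$, so each is at distance at least $\delta/2$ from $m_j$. We thus have $i+3$ points of $[0,1]$ at mutual distance at least $\delta/2$. Hence $\delta\le2/(i+2)$, and $h_i(t)/g(t)\ge\alpha-2\delta\ge\alpha-4/(i+2)$. $\square$

### Grid method

To obtain the bound stated by Soma and Yoshida for every oracle, we spend the same budget of $2^i+1$ queries on fixed directions.

> **Algorithm 2** Grid method with parameter $i\ge1$
>
> 1. Obtain $X_1,X_2$ as before. If $f_1(X_1)f_2(X_2)=0$, return them. Otherwise scale as in (1).
> 2. Query the vectors $(s,1)$ and $(1,s)$ for all multiples $s\in[0,1]$ of $2^{1-i}$, skipping any vector already queried.
> 3. Return the family $\mathcal S$ of all answers.

**Theorem 6.** *With any $\alpha$-approximation oracle, Algorithm 2 returns at most $2^i+1$ solutions, and $\mathrm{rr}(\mathcal S)\le1-\alpha+2^{-i}$.*

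*Proof.* The grid contains $2^i+1$ distinct vectors. By symmetry, it suffices to treat $\boldsymbol a=(s,1)$ with $s\in[0,1]$. Let $Z$ maximize $f_{\boldsymbol a}$, with value $G$. If $\alpha G\le1$, then $f_{\boldsymbol a}(X_2)\ge\alpha G$ and we are done.

Otherwise $0\le f_1\le1/\alpha<G$ on $\mathcal C$. Let $X$ be the answer for a grid vector $(s',1)$ with $|s-s'|\le2^{-i}$. The guarantee of the oracle at $(s',1)$ gives

$$f_{\boldsymbol a}(X)-\alpha f_{\boldsymbol a}(Z)\ge(s-s')\bigl(f_1(X)-\alpha f_1(Z)\bigr)\ge-2^{-i}G.\qquad\square$$

## Lower Bound

We now show that Corollary 4 fails without consistency, and that Theorem 5 has the correct order in $i$.

**Theorem 7.** *For every $\alpha\in(0,1)$ and every integer $i\ge(1-\alpha)/\alpha$, there are nonnegative modular functions $f_1,f_2$, a cardinality constraint, and a deterministic $\alpha$-approximation oracle for which Algorithm 1 satisfies*

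$$\mathrm{rr}(\mathcal S_i)\ge1-\alpha+\frac{\alpha(1-\alpha)}{i+1-\alpha}.$$

*Proof.* Put $\delta=(1-\alpha)/i\le\alpha$ and $\mathcal C=\{X\subseteq E:|X|\le1\}$. The ground set has $i+3$ elements, whose values $(f_1,f_2)$ are

$$Z=(1,1),\qquad A=(\alpha,\alpha-\delta),\qquad B_j=(0,\alpha+j\delta)\quad(0\le j\le i).$$

Extend $f_1,f_2$ additively to $2^E$. The lines of the singletons are $Z(t)=1$, $A(t)=\alpha-\delta t$, and $B_j(t)=(\alpha+j\delta)t$. In particular, $g\equiv1$.

At the weight $t$, the oracle returns a solution of least value among those of value at least $\alpha$, with a fixed rule for ties. It returns $A$ at $0$ and $B_0$ at $1$.

Suppose that $\mathcal S_j=\{A,B_0,\dots,B_j\}$. Then $h_j=\max\{A,B_j\}$, and its only breakpoint is

$$t_j=\frac{\alpha}{\alpha+(j+1)\delta}.$$

If $j<i$, then $B_{j+1}$ is the unique solution with value exactly $\alpha$ at $t_j$, so it is the next answer. By induction, $\mathcal S_i=\{A,B_0,\dots,B_i\}$. Since $\alpha+i\delta=1$, we have $h_i(t_i)=t_i=\alpha/(1+\delta)$. Therefore

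$$\mathrm{rr}(\mathcal S_i)\ge1-\frac{\alpha}{1+\delta}=1-\alpha+\frac{\alpha(1-\alpha)}{i+1-\alpha}.\qquad\square$$

For each $\alpha\in(0,1)$ and all large $i$, this contradicts Theorem 10 of Soma and Yoshida (2017). For a small instance, take $\alpha=1/2$ and $i=5$, and multiply all values by ten. The points are $(10,10)$, $(5,4)$, and $(0,5),\dots,(0,10)$. After five rounds, the user $\boldsymbol a=(6,5)$ obtains $50$ out of a possible $110$. The regret ratio is thus at least

$$\frac12+\frac1{22}>\frac12+\frac{\sqrt2}{32}.$$

Every answer in this run has approximation ratio exactly $\alpha$, which is the situation that the original proof reduces to the exact case. The reduction fails because a later answer can beat an earlier one at the earlier answer's own weight. Here, $B_{j+1}$ beats $B_j$ at every positive weight.

## Conclusions

The exponential convergence of the biobjective polytope method follows from a single invariant, the product of the two exchange losses at neighboring weights. This proves the exact guarantee of Soma and Yoshida with a smaller constant, and it proves their approximate guarantee for consistent runs. For unrestricted approximation oracles, that guarantee is false: for fixed $\alpha<1$, the worst-case excess after $i$ rounds is $\Theta(1/i)$. A fixed grid restores the trade-off $1-\alpha+O(1/k)$. Our counterexample uses an adversarial oracle, and it does not determine the rate for particular oracles such as the greedy algorithm.
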